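# A Short Proof of the Dual Curriculum Theorem

Claude

*Autonomous unpublished manuscript*

## Abstract

Unsupervised Environment Design (UED) trains a reinforcement learning agent on levels chosen by adaptive teachers. For methods with two teachers, robustness guarantees rest on a theorem of Jiang et al. (2021): an equilibrium of the two-teacher game yields an approximate equilibrium of three single-teacher games, one for each teacher's objective and one for their weighted average. We prove this theorem, with its original hypotheses and constants, from one identity. The identity gives the bound for the first teacher, symmetry gives the bound for the second, and averaging these two inequalities gives the joint bound. The proof uses only linearity and the definition of equilibrium. It also closes a gap in the published argument for the two individual bounds. A two-level example shows that all three constants are optimal.

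## 1 Introduction

How well a reinforcement learning (RL) agent generalizes depends on the environment configurations, or *levels*, that it meets in training. Unsupervised Environment Design (UED) [4] leaves the choice of levels to a *teacher*, which plays a game against the learning *student*. When the teacher is rewarded for the student's regret, the student's policy at a Nash equilibrium (NE) is robust in the sense of minimax regret [9].

Two kinds of teacher are common. PAIRED [4] learns to generate levels, whereas Prioritized Level Replay (PLR) [7] selects among levels already seen. Jiang, Dennis, Parker-Holder, Foerster, Grefenstette and Rocktäschel [6] brought the two together as Dual Curriculum Design, in which two teachers share one student. Their main theorem relates equilibria of this three-player game to approximate equilibria of games with a single teacher. Its published proof consists of two separate arguments. The first handles the teachers' joint objective by expanding a product of mixtures and estimating the cross terms. The second handles their individual objectives by comparing auxiliary student policies.

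Here we show that one argument suffices. We write the gain from deviating in a single-teacher game as the sum of the two teachers' gains in the three-player game, plus a remainder. At equilibrium neither of those gains is positive, so only the remainder matters, and all three bounds can be read from it. Section 3 states the theorem and explains the idea. The complete proof, which has four displayed lines, opens Appendix A.

Our contributions are these: (i) We give a single short proof of all three parts of Theorem 1 of [6], and show that its constants are optimal. (ii) We remove the need for a bound on the student's utility, which the published argument uses but the theorem does not assume. (iii) We recover the regret guarantees that [6] draws from the theorem, with half the error term in the case of PLR (Section 4).

## 2 Background

### 2.1 Unsupervised Environment Design

Let $\Pi$ be the student's strategy set, which may include mixtures of policies, and let $\Theta$ be the set of levels. In the *base game*, the student receives $U_s(\pi,\theta)=V^\theta(\pi)$, its expected return on level $\theta$, and the teacher receives $U_t(\pi,\theta)$.

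A teacher strategy is a distribution over levels, which we also denote by $\theta$. Utilities are real-valued and extend to such strategies by expectation. Every utility $U$ therefore satisfies

$$
U\big(\pi,\;p\theta^1+(1-p)\theta^2\big)=p\,U(\pi,\theta^1)+(1-p)\,U(\pi,\theta^2). \tag{1}
$$

A strategy profile is an *$\epsilon$-approximate NE* if no player can gain more than $\epsilon$ by deviating alone. It is a NE if this holds with $\epsilon=0$.

### 2.2 Dual Curriculum Design

Fix two teacher utilities $U^1_t,U^2_t$ and a probability $p\in[0,1]$. In the *dual curriculum game* $\overline G$ of [6], the student chooses $\pi$ and the teachers choose $\theta^1$ and $\theta^2$. Their payoffs are

$$
\overline U_s=p\,U_s(\pi,\theta^1)+(1-p)\,U_s(\pi,\theta^2),\qquad
\overline U^1_t=p\,U^1_t(\pi,\theta^1),\qquad
\overline U^2_t=(1-p)\,U^2_t(\pi,\theta^2).
$$

## 3 The Equilibria of Dual Curriculum Design

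The following is Theorem 1 of [6].

**Theorem 1.** *Suppose $|U^1_t-U^2_t|\le B$ everywhere. If $(\pi,\theta^1,\theta^2)$ is a NE of $\overline G$ and $\bar\theta=p\theta^1+(1-p)\theta^2$, then $(\pi,\bar\theta)$ is an $\epsilon$-approximate NE of the base game, where*

- *(a) $\epsilon=2B(1-p)$ for $U_t=U^1_t$;*
- *(b) $\epsilon=2Bp$ for $U_t=U^2_t$;*
- *(c) $\epsilon=2Bp(1-p)$ for $U_t=pU^1_t+(1-p)U^2_t$.*

The student faces the distribution $\bar\theta$ in both games, so only the teacher's incentives are in question. Let $d=U^1_t(\pi,\cdot)-U^2_t(\pi,\cdot)$ be the disagreement between the teachers, and consider replacing $\bar\theta$ by some $\theta$. The first teacher cannot gain on the share $p$ of the curriculum that it chose itself. On the remaining share the second teacher cannot gain, so the first gains at most the change in $d$. Its total gain is thus at most $(1-p)[d(\theta)-d(\theta^2)]$. Likewise, the second teacher's gain is at most $p[d(\theta^1)-d(\theta)]$.

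These estimates give (a) and (b). Averaging the constants in (a) and (b) would give only $4Bp(1-p)$ for the joint objective. The point is to average *before* using $|d|\le B$. The two terms containing $d(\theta)$ then cancel, and (c) needs no argument of its own. Appendix A gives the formal proof, followed by an example attaining the constants.

## 4 Recovering the Guarantees for PLR and REPAIRED

We now check that Theorem 1, in the form stated, suffices for its two applications in [6]. For a level $\theta$, the regret and uniform objectives are

$$
U^R_t(\pi,\theta)=\sup_{\pi^*\in\Pi}V^\theta(\pi^*)-V^\theta(\pi),\qquad U^U_t(\pi,\theta)=C,
$$

where $C$ is any constant. Write $W(\pi)=\sup_{\theta}U^R_t(\pi,\theta)$ for the worst-case regret of $\pi$, and let $R^*=\inf_{\pi\in\Pi} W(\pi)$.

PLR is modeled in [6] by a regret-maximizing curator together with a random generator.

**Corollary 1.** *Suppose $U^1_t=U^R_t$, $U^2_t=U^U_t$, and all values $V^\theta(\pi')$ lie in $[B^-,B^+]$. Then every NE $(\pi,\theta^1,\theta^2)$ of $\overline G$ satisfies $W(\pi)\le R^*+(B^+-B^-)(1-p)$.*

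The error term in Corollary 1 of [6] is twice as large. The saving comes from placing $C$ at the middle of the range of the regret.

In Replay-Enhanced PAIRED (REPAIRED), the generator also maximizes regret. The error then vanishes, and we recover Corollary 2 of [6].

**Corollary 2.** *Suppose $U^1_t=U^2_t=U^R_t$. Then every NE $(\pi,\theta^1,\theta^2)$ of $\overline G$ satisfies $W(\pi)=R^*$.*

Both corollaries are proved in Appendix A.

## 5 Related Work

The dual curriculum game, Theorem 1 and its two applications are due to Jiang et al. [6]. Their argument reappears in Jiang's thesis [5], and we know of no other proof. It takes thirteen displayed lines and introduces three auxiliary best responses.

Its treatment of (c) is correct, and we keep its observation that the student best responds to the mixture. Its treatment of (a) and (b) concerns the profiles $(\pi,\theta^1)$ and $(\pi,\theta^2)$ rather than $(\pi,\bar\theta)$, and uses $B$ to bound differences in the *student's* utility. Appendix A shows that the theorem's hypotheses do not justify this. One could repair that proof by keeping its calculation for (c) and adding a correct argument for (a) and (b). Our proof shows that the added argument already contains (c), so the original calculation can be dropped as well.

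The ideas behind (a) and (b) are standard in game theory. A best response remains nearly optimal when payoffs are perturbed, and Candogan, Ozdaglar and Parrilo [2] compare games through their gains from unilateral deviations, as we do. A mixture loses nothing on the share given to a best response, a fact used by Daskalakis, Mehta and Papadimitriou [3] to construct approximate equilibria. Our addition is to keep the signed remainders, so that they cancel to give (c).

Other theoretical work on UED is complementary. The link between equilibrium and minimax regret comes from Dennis et al. [4]. Beukman et al. [1] refine the minimax regret objective, and Monette et al. [8] prove convergence guarantees for a regularized formulation.

## 6 Discussion

The three bounds of the dual curriculum theorem are an inequality, its mirror image and their average. The proof covers every $p\in[0,1]$ without cases. It needs no finiteness or compactness of the strategy sets, and no best responses beyond those in the given equilibrium. As in [6], the conclusions hold at equilibrium and say nothing about whether training reaches one.

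The same argument applies to any finite number of teachers. Give them probabilities $p_i$ summing to one, write $u_i=U^i_t(\pi,\cdot)$ and $d_{ij}=u_i-u_j$, and suppose $|d_{ij}|\le B$. At equilibrium, with $\bar\theta=\sum_jp_j\theta^j$,

$$
u_i(\theta)-u_i(\bar\theta)=\sum_j p_j\big[u_i(\theta)-u_i(\theta^j)\big]\le\sum_{j\ne i}p_j\big[d_{ij}(\theta)-d_{ij}(\theta^j)\big].
$$

The right side is at most $2B(1-p_i)$. Averaging with weights $p_i$ cancels every $d_{ij}(\theta)$ against $d_{ji}(\theta)$, which leaves the bound $B(1-\sum_ip_i^2)$ for the joint objective.

## A Theoretical Results

We begin with the main theorem. Its proof uses nothing beyond the definitions in Section 2.

**Theorem 1.** *Suppose $|U^1_t-U^2_t|\le B$ everywhere. If $(\pi,\theta^1,\theta^2)$ is a NE of $\overline G$ and $\bar\theta=p\theta^1+(1-p)\theta^2$, then $(\pi,\bar\theta)$ is an $\epsilon$-approximate NE of the base game, where (a) $\epsilon=2B(1-p)$ for $U_t=U^1_t$; (b) $\epsilon=2Bp$ for $U_t=U^2_t$; (c) $\epsilon=2Bp(1-p)$ for $U_t=pU^1_t+(1-p)U^2_t$.*

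*Proof.* By (1), $\overline U_s(\cdot,\theta^1,\theta^2)=U_s(\cdot,\bar\theta)$, so $\pi$ is an exact best response to $\bar\theta$.

For the teacher, put $u_i=U^i_t(\pi,\cdot)$ and $d=u_1-u_2$. For any deviation $\theta$, (1) gives

$$
u_1(\theta)-u_1(\bar\theta)=p\big[u_1(\theta)-u_1(\theta^1)\big]+(1-p)\big[u_2(\theta)-u_2(\theta^2)\big]+(1-p)\big[d(\theta)-d(\theta^2)\big].
$$

The first two terms on the right are the teachers' gains from deviating to $\theta$ in $\overline G$, so neither is positive. This proves the first inequality below, and exchanging the teachers proves the second:

$$
u_1(\theta)-u_1(\bar\theta)\le(1-p)\big[d(\theta)-d(\theta^2)\big], \tag{2}
$$

$$
u_2(\theta)-u_2(\bar\theta)\le p\big[d(\theta^1)-d(\theta)\big]. \tag{3}
$$

Adding $p$ times (2) to $1-p$ times (3) gives, for $u=pu_1+(1-p)u_2$,

$$
u(\theta)-u(\bar\theta)\le p(1-p)\big[d(\theta^1)-d(\theta^2)\big]. \tag{4}
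$$

Since $|d|\le B$, the brackets in (2), (3) and (4) are each at most $2B$. This proves (a), (b) and (c). $\qquad\blacksquare$

**The constants are optimal.** Take one policy $\pi$ and two levels $x,y$, with $U^1_t(\pi,x)=B$, $U^1_t(\pi,y)=-B$ and $U^2_t=0$. For every $p$, the profile $(\pi,x,y)$ is a NE of $\overline G$. Deviating from $\bar\theta$ to $x$ gains exactly $2B(1-p)$ under $U^1_t$, and exactly $2Bp(1-p)$ under the joint objective $pU^1_t$. Exchanging the teachers gives equality in (b).

**The unmixed profile.** For (a), the argument in [6] concludes that $(\pi,\theta^1)$ is a $2B(1-p)$-approximate NE. This can fail under the hypotheses of Theorem 1. Let both teacher utilities be zero, so that $B=0$, and let $p=1/2$. Take levels $x,y$ and policies $\pi_x,\pi_y$, each with value $1$ on its own level and $0$ on the other. Then $(\pi_y,x,y)$ is a NE of $\overline G$, but at $(\pi_y,x)$ the student gains $1$ by switching to $\pi_x$.

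The conclusion does hold for $p>0$ if one also assumes $|e|\le B$, where $e=U_s(\cdot,\theta^1)-U_s(\cdot,\theta^2)$. This is the bound used implicitly in [6], and it is valid in their application to PLR. Under it, $\theta^1$ is a best response to $\pi$, and every $\pi'$ satisfies

$$
U_s(\pi',\theta^1)-U_s(\pi,\theta^1)=\big[U_s(\pi',\bar\theta)-U_s(\pi,\bar\theta)\big]+(1-p)\big[e(\pi')-e(\pi)\big]\le 2B(1-p).
$$

We turn next to the applications. Both use part (a), together with the fact that the student's best response to $\bar\theta$ is exact.

**Corollary 1.** *Suppose $U^1_t=U^R_t$, $U^2_t=U^U_t$, and all values $V^\theta(\pi')$ lie in $[B^-,B^+]$. Then every NE $(\pi,\theta^1,\theta^2)$ of $\overline G$ satisfies $W(\pi)\le R^*+(B^+-B^-)(1-p)$.*

*Proof.* The sum $U^R_t(\pi',\bar\theta)+U_s(\pi',\bar\theta)$ does not depend on $\pi'$. Since $\pi$ maximizes $U_s(\cdot,\bar\theta)$, it minimizes $U^R_t(\cdot,\bar\theta)$. Hence $U^R_t(\pi,\bar\theta)\le U^R_t(\pi',\bar\theta)\le W(\pi')$ for every $\pi'$, and so $U^R_t(\pi,\bar\theta)\le R^*$. For any $B$ with $|U^R_t-U^2_t|\le B$, Theorem 1(a) now gives

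$$
W(\pi)\le U^R_t(\pi,\bar\theta)+2B(1-p)\le R^*+2B(1-p). \tag{5}
$$

Regret lies in $[0,B^+-B^-]$, and the equilibria of $\overline G$ do not depend on $C$. We may therefore take $C=B=(B^+-B^-)/2$. $\qquad\blacksquare$

**Corollary 2.** *Suppose $U^1_t=U^2_t=U^R_t$. Then every NE $(\pi,\theta^1,\theta^2)$ of $\overline G$ satisfies $W(\pi)=R^*$.*

*Proof.* The derivation of (5) used only $U^1_t=U^R_t$ and $|U^1_t-U^2_t|\le B$. Taking $B=0$ gives $W(\pi)\le R^*$, and the reverse inequality holds by the definition of $R^*$. $\qquad\blacksquare$
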